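# A Short Proof of Welfare Equivalence for Energy Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabi, Nadkarni, Leone and Ferreira (2025) state that the Bayes–Nash equilibria of a prosumer community trading through an Automated Market Maker are exactly the strategy profiles that maximize its expected profit from trade with the grid. We prove both directions with one inequality. The proof uses two of their hypotheses, Atomicity and exact Budget-Balance at expected prices, and needs neither Individual Rationality nor Responsiveness. It works because Atomicity, in a finite population, makes prices the same at every profile. The argument extends to Markov Perfect Equilibria when prices depend only on the public state. For a continuum of price takers, where prices do move, we prove the equivalence when unbalanced sessions clear at the relevant grid tariff and the price of a balanced session is free to adjust. Two examples show that neither condition can simply be dropped.

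## 1 Introduction

A household with solar panels and a battery, a *prosumer*, usually sells power to the grid for much less than it pays to buy. A community of prosumers can keep part of this spread by netting its members' flows before settling with the grid. How much it keeps depends on when the members consume, store and sell, and each member decides this alone.

Fabi, Nadkarni, Leone and Ferreira (2025), henceforth FNLF, coordinate these decisions with an Automated Market Maker (AMM) that quotes prices from aggregate supply and demand. Their main result is Welfare Equivalence (their Proposition 4): a strategy profile is a Bayes–Nash Equilibrium (BNE) if and only if it maximizes the community's expected grid profit. This is what allows them to compute equilibria by solving a planner's problem.

Their proof treats the two directions separately. To show that equilibria are optimal, it takes a subgradient of welfare, passes to a transfer of energy between two sessions, and looks for a profitable deviation in three surplus and deficit regimes. That analysis calls on two further axioms. We show that all of it can be removed.

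### 1.1 Contribution and Paper Structure

Section 2 recalls the model. Section 3 establishes Welfare Equivalence from Atomicity and Budget-Balance, in the forms in which FNLF's proof uses them. The one new step is to apply Atomicity $N$ times instead of once. Any two profiles are joined by $N$ unilateral deviations, so they have the same prices. Welfare is then a sum of terms, each controlled by one prosumer. The same step gives the dynamic equivalence when prices depend only on the public state.

The proof also shows how strong Atomicity is. One may prefer to assume only that prosumers take prices as given, while prices respond to the population as a whole. Section 4 treats this reading separately. There, FNLF's axioms conflict at balanced sessions. We repair the conflict, prove the equivalence with the balanced-session price left free, and show that this freedom is needed. We also show that under this reading the equivalence fails for the mid-market rate. Proofs are in Appendix A.

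### Related Work

**Energy Sharing Markets.** The model, the theorem and the accounting identity (3) below are due to FNLF. We know of no other proof of their theorem. Fabi and Leloup (2026) implement the mechanism and compute approximate equilibria with price impact, which fall short of the planner's optimum. Eschenbaum and Greber (2026) compare planned, price-taking and strategic outcomes on related platforms.

**Welfare Theorems and Potential Games.** At fixed prices, total profit is maximal exactly when each firm's profit is (Debreu, 1959; Mas-Colell et al., 1995, Section 5.E). Our proof reduces the theorem to this elementary fact. Chains of unilateral deviations are a standard device in potential games (Monderer and Shapley, 1996). The point that negligible individual influence calls for a continuum of traders goes back to Aumann (1964). The dynamic extension uses the usual verification argument of discounted dynamic programming (Blackwell, 1965).

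**Community Pricing under Net Metering.** Chakraborty et al. (2019) charge every member the retail price in deficit and the feed-in tariff in surplus. Alahmed and Tong (2024) add an intermediate price at balance and obtain welfare optimality. Jeon et al. (2026) study related prices with deferrable demand, and write the grid bill as an envelope of linear bills. Section 4 applies these known prices and the classical saddle-point argument to FNLF's model. We claim neither as new.

## 2 The Energy Sharing Market

### 2.1 Prosumers and Prices

Fix an epoch with sessions $t=1,\dots,T$ and condition on its public state. There are $N$ prosumers. Prosumer $n$ has a type $\theta_n$, which includes her initial battery level. Types may be correlated.

Her *plans* form a finite nonempty set $A_n(\theta_n)$. In FNLF these are the vertices of the polytope given by her load, battery and connection constraints. We use only that the plans are listed by finitely many measurable functions of the type, and that each plan $a$ has uniformly bounded sales $s_t(a)\ge0$ and purchases $d_t(a)\ge0$. A strategy $\sigma_n$ measurably assigns a distribution over plans to each type. Given the types, prosumers randomize independently. We write $a_n$ for the realized plan.

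The AMM observes the totals $s_t=\sum_n s_t(a_n)$ and $d_t=\sum_n d_t(a_n)$. It quotes a selling price $r_t(s_t,d_t)$ and a buying price $c_t(s_t,d_t)$. At a price vector $\rho=(r,c)$, a plan earns

$$\pi(a,\rho)=\sum_t\big(r_t\,s_t(a)-c_t\,d_t(a)\big).$$

The grid buys at $\underline\lambda_t$ and sells at $\overline\lambda_t>\underline\lambda_t$. A net export $x$ therefore earns $w_t(x)=\underline\lambda_t x^+-\overline\lambda_t x^-$. The *welfare* of a profile $\sigma$ is

$$W(\sigma)=\mathbb E_\sigma\sum_t w_t(s_t-d_t).\tag{1}$$

### 2.2 Equilibrium Concept

Let $\bar\rho(\sigma)$ be the expected vector of quotes under $\sigma$.

**Assumption 1 (Atomicity).** For every profile $\sigma$, prosumer $n$ and strategy $\sigma_n'$, we have $\bar\rho(\sigma_n',\sigma_{-n})=\bar\rho(\sigma)$.

FNLF's Assumption 1 asks this of the quotes themselves. We need it only for their expectations.

**Definition 1 (BNE).** A profile $\sigma$ is a BNE if, for every $n$, the plan $a_n$ almost surely maximizes $\pi(\cdot,\bar\rho(\sigma))$ over $A_n(\theta_n)$.

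Under Atomicity this is FNLF's Definition 2, with strategies identified when they agree for almost every type. The theorem requires that identification, because $W$ does not see null sets of types.

### 2.3 Budget-Balance

**Axiom 1 (Exact Budget-Balance).** Net payments to prosumers equal net receipts from the grid:

$$s\,r_t(s,d)-d\,c_t(s,d)=w_t(s-d).\tag{2}$$

FNLF display their Axiom 4 without the grid term. Equation (2) is the form they verify in the proof of their Proposition 3 and use for Welfare Equivalence. It is also equation (4) of Fabi and Leloup (2026).

FNLF attach one price vector to each profile and value all trades at it. That is, they treat quotes as nonrandom given the public state, and we keep this convention. Summing (2) over sessions and taking expectations gives

$$W(\sigma)=\sum_n\mathbb E_\sigma\,\pi\big(a_n,\bar\rho(\sigma)\big)\qquad\text{for every }\sigma.\tag{3}$$

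This is the identity that their proof invokes as Budget-Balance, and it is all we use. Appendix B derives it for random quotes as well, under their premise of common price beliefs.

## 3 Equilibrium Analysis

### 3.1 Characterization of Equilibria

**Proposition 1 (Welfare Equivalence).** *Assume Atomicity and Budget-Balance in the form (3). A strategy profile is a BNE if and only if it maximizes $W$. Such a profile exists.*

Once prices are known to be the same at all profiles, welfare is bounded by the sum of the prosumers' best attainable profits. The bound is reached exactly when everyone best-responds. Both directions are thus the equality case of one inequality. Neither the concavity of $w_t$ nor the structure of the battery constraints is used.

**Remark on Atomicity.** The hypotheses can be met. For instance, suppose each session is either always in surplus or always in deficit, and let both sides trade at the corresponding grid tariff. They are nevertheless restrictive, since they exclude any response of expected prices to strategies. Section 4 allows such a response.

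### 3.2 Dynamic Extension

Now let epochs $e=1,2,\dots$ be discounted by $\gamma\in(0,1)$, and separate the battery level $b_n$ from the type. The public state $z_e$ is an exogenous Markov chain, and types are drawn afresh given $z_e$. A plan $a\in A_n(\theta_n,b_n)$ leaves the charge $b(a)$ for the next epoch. A Markov strategy depends on $(\theta_n,b_n,z)$.

As in FNLF's Definition 3, prices are a function $\bar\rho(\sigma\mid z)$ of the public state. We take it to be bounded and measurable. A profile is a *Markov Perfect Equilibrium* (MPE) if there are bounded measurable functions $\Pi_n$ such that

$$\begin{aligned}Q_n(a,z)&=\pi\big(a,\bar\rho(\sigma\mid z)\big)+\gamma\,\mathbb E\big[\Pi_n(b(a),z')\mid z\big],\\ \Pi_n(b,z)&=\mathbb E\Big[\max_{a\in A_n(\theta_n,b)}Q_n(a,z)\;\Big|\;z\Big],\end{aligned}\tag{4}$$

and each prosumer plays only maximizers of $Q_n$. Fix the initial state and let

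$$V(\sigma)=\mathbb E_\sigma\sum_{e\ge1}\gamma^{e-1}\sum_t w_t\big(s_t(e)-d_t(e)\big).$$

**Proposition 2 (Dynamic Welfare Equivalence).** *Assume that no unilateral change of Markov strategy alters the function $\bar\rho(\sigma\mid\cdot)$. Assume also that (3) holds in each epoch, at the prices $\bar\rho(\sigma\mid z_e)$. Then an MPE exists and every MPE maximizes $V$ over Markov profiles. Conversely, every maximizer agrees with some MPE almost surely along its path of play.*

This is the equivalence in FNLF's Proposition 6, together with a converse. They also assert that equilibria are multiple and that the path of grid trades is unique. We do not claim these, because they need further hypotheses. A community without flexibility has only one profile. A flexible load facing two deficit sessions with equal tariffs can be placed in either.

## 4 Equilibrium with Responsive Prices

We turn to the deterministic mean-field model on which FNLF base their computations. There is a unit mass of prosumers, and expectations now denote population averages:

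$$s_t(\sigma)=\mathbb E_\sigma s_t(a),\qquad d_t(\sigma)=\mathbb E_\sigma d_t(a),\qquad x(\sigma)=s(\sigma)-d(\sigma).$$

Welfare is $W(\sigma)=\sum_t w_t(x_t(\sigma))$. No individual moves prices, but finitely many deviations no longer connect any two profiles. Prices can therefore depend on $\sigma$.

### 4.1 Prices Implied by the Axioms

FNLF's Individual Rationality (their Axiom 5) requires $r\ge\underline\lambda$ and $c\le\overline\lambda$. It further requires $r=\underline\lambda$ when $s\ge d$, and $c=\overline\lambda$ when $s\le d$. Substituting into (2) gives

$$r=c=\underline\lambda\quad\text{if }s>d>0,\qquad\qquad r=c=\overline\lambda\quad\text{if }d>s>0.$$

At $s=d>0$, equation (2) gives $r=c$, while the axiom demands $r<c$. The constancy of $r$ in surplus also contradicts the strict inequalities of Responsiveness (their Axiom 7). Read literally, the full list of axioms cannot be satisfied. Proposition 1 is unaffected, as it uses neither axiom.

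We therefore drop Responsiveness and impose the two equalities only when $s\ne d$. We also set $r=c$ when a side of the market is empty. What remains is a single price per session.

**Definition 2 (Admissible Prices and Equilibrium).** Let $\Lambda=\prod_t[\underline\lambda_t,\overline\lambda_t]$. A vector $p\in\Lambda$ is *admissible* at $x$ if $p_t=\underline\lambda_t$ whenever $x_t>0$ and $p_t=\overline\lambda_t$ whenever $x_t<0$. A pair $(\sigma,p)$ is an *equilibrium* if $p$ is admissible at $x(\sigma)$ and almost every prosumer best-responds to $r=c=p$.

We write $\pi(a,p)$ for profit at these prices. Checking each coordinate shows that, for every $p\in\Lambda$,

$$\sum_t w_t(x_t)\le p\cdot x,\quad\text{with equality if and only if $p$ is admissible at $x$.}\tag{5}$$

### 4.2 Characterization of Equilibria

**Proposition 3 (Mean-Field Welfare Equivalence).** *In the mean-field model, if $(\sigma,p)$ is an equilibrium in the sense of Definition 2, then $\sigma$ maximizes $W$. Conversely, there is one $p^*\in\Lambda$ such that $(\sigma,p^*)$ is an equilibrium for every maximizer $\sigma$.*

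The first statement holds however the AMM chooses an admissible price at balance. In the second, $p^*$ agrees with the AMM's quote in every unbalanced session. For profiles with no balanced session, the equivalence therefore holds at the quoted prices.

**Remark on Finite Populations.** Inequality (5) also covers $N$ prosumers when Atomicity is assumed only at the profile under study. Keep (3) and suppose realized quotes are always admissible. Then $\bar\rho(\sigma)=(p,p)$ for some $p\in\Lambda$. If $\sigma$ is a BNE, then for every profile $\tau$,

$$W(\tau)\le\sum_n\mathbb E_\tau\pi(a_n,p)\le\sum_n\mathbb E_\sigma\pi(a_n,p)=W(\sigma).$$

Conversely, if Atomicity holds at a maximizer, a profitable deviation would raise $W$ by (3). So the maximizer is a BNE. This last step is FNLF's.

### 4.3 Limits of the Equivalence

Take two sessions with tariff intervals $[1,7]$ and $[2,4]$. Inflexible sellers supply totals $S_1$ and $S_2$. Buyers demand one unit in total, and each can place her whole load in either session. Let $u\in[0,1]$ be the demand placed in session 1, so that

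$$W=w_1(S_1-u)+w_2(S_2-1+u).$$

**The Mid-Market Rate.** This rule satisfies (2) and stays within the tariffs, but it is not admissible. In surplus, it charges buyers the midpoint of the tariff interval. Let $S_1=S_2=2$, so that both sessions are always in surplus. Buyers face prices $4$ and $3$, and the only equilibrium has $u=0$. But $W=4+u$ is maximized only at $u=1$. Both directions of the equivalence fail. With responsive prices, the choice of bonding curve does matter.

**Balanced Sessions.** Return to admissible prices and let $S_1=\tfrac12$. The slope of $W$ is at least $1$ for $u<\tfrac12$ and at most $-3$ for $u>\tfrac12$. The optimum is thus $u=\tfrac12$. Buyers use both sessions only if $p_1=p_2$. If $S_2=\tfrac14$, session 2 is in deficit, which forces $p_1=4$. If $S_2=2$, it is in surplus, which forces $p_1=2$. Session 1 has the same supply, demand and tariffs in both communities. No admissible rule based on those data alone supports both optima.

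## 5 Conclusion

Under Atomicity and Budget-Balance, Welfare Equivalence is the statement that a sum of separately controlled terms is maximal when each term is. When prices respond to the population, the equivalence holds for marginal grid prices, provided the price of a balanced session can adjust. It does not hold for every budget-balanced rule. A natural next step is to bound the welfare lost by the smooth bonding curves that FNLF construct.

## A Proofs

### Proof of Proposition 1

Any profile can be turned into any other by changing the $N$ strategies one at a time. By Atomicity, $\bar\rho(\sigma)$ is therefore one vector $\bar\rho$, the same for all $\sigma$. By (3),

$$W(\sigma)=\sum_n\mathbb E_\sigma\,\pi(a_n,\bar\rho)\;\le\;\sum_n\mathbb E\max_{a\in A_n(\theta_n)}\pi(a,\bar\rho).$$

Equality holds if and only if every $a_n$ is almost surely a maximizer, that is, if and only if $\sigma$ is a BNE. The right side does not depend on $\sigma$. It is attained when each type plays the first maximizer in her list of plans. Hence it equals $\max W$, and the maximizers of $W$ are exactly the BNE. ∎

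### Proof of Proposition 2

Changing strategies one at a time again shows that the price function is the same for all profiles. Call it $\bar\rho(z)$. The map on $\Pi_n$ defined by (4) is a $\gamma$-contraction of the bounded measurable functions in the supremum norm. So (4) has a unique solution, which does not depend on $\sigma$. Always playing the first maximizer of $Q_n$ gives an MPE.

For an arbitrary Markov profile, let

$$g_n(e)=\max_a Q_n(a,z_e)-Q_n\big(a_n(e),z_e\big)\ge0,$$

where the maximum is over the plans available in epoch $e$. Taking expectations in (4) gives

$$\mathbb E_\sigma\,\pi\big(a_n(e),\bar\rho(z_e)\big)=\mathbb E_\sigma\Big[\Pi_n\big(b_n(e),z_e\big)-\gamma\,\Pi_n\big(b_n(e+1),z_{e+1}\big)-g_n(e)\Big].$$

Multiply by $\gamma^{e-1}$ and sum over $e$ and $n$. The left side becomes $V(\sigma)$ by (3). The terms in $\Pi_n$ telescope, because $\Pi_n$ is bounded. Thus

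$$V(\sigma)=\sum_n\Pi_n\big(b_n(1),z_1\big)-\sum_n\sum_{e\ge1}\gamma^{e-1}\,\mathbb E_\sigma\, g_n(e).$$

An MPE makes every $g_n(e)$ vanish, so it maximizes $V$. Conversely, a maximizer makes every $g_n(e)$ vanish almost surely. The states at which it gives weight to a non-maximizing plan are then visited with probability zero. Playing the first maximizer at those states yields the required MPE. ∎

### Proof of Proposition 3

Let $G(p)=\mathbb E\max_a\pi(a,p)$. For every profile $\tau$,

$$p\cdot x(\tau)=\mathbb E_\tau\,\pi(a,p)\le G(p),$$

with equality exactly when almost every prosumer best-responds to $p$. Such a profile exists, so $G(p)=\max_\tau p\cdot x(\tau)$.

**(⇒) Equilibria are optimal.** If $(\sigma,p)$ is an equilibrium, then by (5), for every $\tau$,

$$W(\tau)\le p\cdot x(\tau)\le G(p)=p\cdot x(\sigma)=W(\sigma).$$

**(⇐) Optima are equilibria.** We use von Neumann's minimax theorem in the following form (see Sion, 1958). For nonempty compact convex sets $\Lambda,K\subset\mathbb R^T$,

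$$\min_{p\in\Lambda}\max_{x\in K}p\cdot x=\max_{x\in K}\min_{p\in\Lambda}p\cdot x.$$

Let $K$ be the closure of the set of all $x(\tau)$. It is bounded, and it is convex because strategies can be mixed. The left side equals $\min_{p\in\Lambda}G(p)$. By (5) and the continuity of the $w_t$, the right side equals $\sup W$. Choose $p^*\in\Lambda$ with $G(p^*)=\sup W$. For any maximizer $\sigma$,

$$W(\sigma)\le p^*\cdot x(\sigma)\le G(p^*)=W(\sigma).$$

Both inequalities are therefore equalities. The first says that $p^*$ is admissible at $x(\sigma)$. The second says that almost every prosumer best-responds to $p^*$. ∎

## B Random Quotes

Suppose the realized quote $\rho$ is bounded and random, and that Atomicity holds realization by realization. Changing the plans one at a time shows that $\rho$ depends only on the type profile. Given $\theta_n$, the plan $a_n$ is independent of that profile. Hence (2) gives

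$$W(\sigma)=\sum_n\mathbb E_\sigma\,\pi(a_n,\rho)=\sum_n\mathbb E_\sigma\,\pi\big(a_n,\mathbb E[\rho\mid\theta_n]\big).$$

FNLF take all prosumers to share one price expectation. In this notation that premise is $\mathbb E[\rho\mid\theta_n]=\bar\rho$, and (3) follows. Without it, the proof of Proposition 1 still applies if each prosumer optimizes against her own expectation $\mathbb E[\rho\mid\theta_n]$.

The theorem can fail if types are informative about prices and prosumers nevertheless use $\bar\rho$. Take one prosumer and two sessions, each with tariff interval $[1,2]$ and admissible quotes. Her inflexible net supply is $(3,-3)$ or $(-3,3)$ with equal probability, and she has one unit of flexible load. Her choice never moves the quotes. Both expected prices equal $3/2$, so every strategy is a BNE. Yet welfare is maximal only if she places the load in the surplus session. The premise behind (3) is thus needed by the theorem itself, whichever proof is used.
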